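# PARALLEL SAMPLING FOR MASKED DIFFUSION MODELS WITHOUT PARTITION PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partition oracle tells a masked diffusion sampler which tokens depend on each other. Existing guarantees require that the oracle be supplied and that it never merge blocks. We show that, for parallel query depth, a good oracle only has to *exist*, and it may merge blocks freely. Suppose a target on $d$ tokens over $S$ symbols admits some oracle with block size $b$ and integrated cross-block information $\mathcal D$. Using only a score estimate that is accurate on average, our sampler attains KL error $O(\varepsilon_{\rm score}+\varepsilon)$ in $\widetilde O(b+\mathcal D/\varepsilon)$ rounds. The previous bound, with a non-merging oracle in hand, is $\widetilde O(b^2+b\mathcal D/\varepsilon)$. Each round makes quasi-polynomially many queries. Polynomially many suffice at an extra factor $(dS/\varepsilon)^\gamma$ in depth, for any fixed $\gamma>0$. We also prove that the linear dependence on $b$ is optimal up to logarithms, even for samplers that are given the oracle.

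## 1 INTRODUCTION

Masked diffusion models generate a sequence by revealing tokens according to estimated conditional marginals. Revealing many tokens at once saves rounds but ignores their dependence. For independent updates, the number of rounds is controlled by measures of total correlation (Lavenant & Zanella, 2025; Chen et al., 2026; Dmitriev et al., 2026), which can be of order $d$ even for independent pairs. With exact marginals, speculative methods sample any target in $\widetilde O(\sqrt d)$ rounds (Anari et al., 2025).

Dependence-aware decoders try to do better by detecting which tokens interact (Azangulov et al., 2025; Ringel et al., 2026). The closest work to ours, Anonymous (2027), models this information as a *partition oracle*. Its sampler is sequential within the predicted blocks and parallel across them, so only cross-block information causes parallelization error. The guarantee needs the oracle as an input, and it needs blocks never to merge. That work leaves merging oracles open. We ask a different question, whose answer also covers them:

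> *Must a sampler be told a good partition, or is it enough that one exists?*

Measuring pairwise dependence at the current state does not settle this. Three bits with even parity are pairwise independent, yet they cannot be revealed independently. Guessing many tokens and then correcting them meets another obstacle: the guesses may lie outside the data distribution, where a trained score has no guarantee. Our contributions are the following.

1. **A sampler that needs no prediction.** Algorithm 1 remasks a few visible tokens, queries states containing only a few new tokens, and extrapolates from the answers to an entire unmasking step.
2. **Accuracy and depth relative to every oracle.** With $\widetilde O(r)$ rounds, the sampler pays nothing for the $r$ strongest partners of each token, however those partners change with the context (Theorem 1). It therefore competes with all partition oracles at once, including those that merge blocks (Corollary 1).
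3. **The power and limits of merging.** We give a target on which our depth is polylogarithmic, while the earlier bound is $\Omega(d)$ for every non-merging oracle (Proposition 1). We then prove a matching lower bound in the block size (Theorem 2).

## 2 Masked Diffusion Models and Tail Information

### 2.1 Masked diffusion models

**Notation.** Let $X\sim q$ take values in $\mathcal V^d$, where $|\mathcal V|=S\ge2$. For $A\subseteq[d]$, the state $x^A$ shows $x$ on $A$ and masks the other coordinates. Write $M(z)$ for the masked set of a state $z$, and $z\odot_j a$ for the result of revealing $a$ at $j$. When the visible tokens of $z$ have positive probability, $\pi_i(\cdot\mid z)$ is the posterior of $X^i$, and $I_{ij}(z)$ is the posterior mutual information of $X^i$ and $X^j$.

Fix $\varepsilon\in(0,1)$ and set
$$T=\log\frac{4d\log S}{\varepsilon},\qquad \Lambda=\frac{dS}{\varepsilon},\qquad \delta=\frac1{\lceil\Lambda^2\rceil},\qquad \ell=\log\frac1\delta .$$
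The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ hides powers of $\ell$.

**Masking process and discrete score.** Let $q_\tau$ be the law of $X^A$ when each coordinate belongs to $A$ independently with probability $e^{-\tau}$. The score is $s_\tau(z\odot_i a,z)=\pi_i(a\mid z)/(e^\tau-1)$.

A query $(\tau,z)$ returns fixed, finite, nonnegative estimates $\widehat s_\tau(z\odot_i a,z)$ for all $i\in M(z)$ and $a\in\mathcal V$. Their sum over $a$ is positive, and $\widehat\pi_{\tau,i}(\cdot\mid z)$ denotes their normalization. The *query depth* is the number of adaptive rounds of queries.

### 2.2 Assumptions: Score Estimation and Tail Information

**Score estimation error.** Put $\mathfrak d(s,t)=t-s+s\log(s/t)$, with the usual conventions at zero. The score entropy loss (Lou et al., 2024) is
$$\mathcal L_{\rm SE}(\tau)=\mathbb E_{Z\sim q_\tau}\sum_{i\in M(Z)}\sum_{a\in\mathcal V}\mathfrak d\big(s_\tau(Z\odot_i a,Z),\widehat s_\tau(Z\odot_i a,Z)\big).$$
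Our only assumption is the averaged condition used by Dmitriev et al. (2026) and Anonymous (2027).

**Assumption 2.1 (Score entropy error).** On the sampler's grid $T=\tau_0>\dots>\tau_N>0$,
$$\sum_{k<N}(\tau_k-\tau_{k+1})\,\mathcal L_{\rm SE}(\tau_k)\le\varepsilon_{\rm score}.$$

**Partition oracles.** An oracle of block size $b$ assigns to each $(\tau,z)$ a partition of $M(z)$ into sets of size at most $b$. Following Anonymous (2027), define
$$\Gamma_{\rm part}(\tau)=\frac{\mathbb E_{Z\sim q_\tau}\sum_{i,j\text{ in different blocks}}I_{ij}(Z)}{(e^\tau-1)^2},\qquad \mathcal D_{\rm part}=\int_0^T\min\{1,\tau\}\,\Gamma_{\rm part}(\tau)\,d\tau,$$
where the sum is over ordered pairs. The oracle is *refining* if its blocks only split or shrink as $\tau$ decreases and tokens are revealed. We do not require this.

**Tail information.** For $i\in M(z)$, let $\mathcal N_i(z)$ consist of the $r$ coordinates $j\in M(z)\setminus\{i\}$ with largest $I_{ij}(z)$. Break ties by index, and take all of them if fewer than $r$ remain. Define
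$$\Gamma_r(\tau)=\frac{\mathbb E_{Z\sim q_\tau}\sum_{i\in M(Z)}\sum_{j\in M(Z)\setminus(\mathcal N_i(Z)\cup\{i\})}I_{ij}(Z)}{(e^\tau-1)^2},\qquad \mathcal D_r=\int_0^T\min\{1,\tau\}\,\Gamma_r(\tau)\,d\tau .$$
No oracle enters this definition. At $r=0$ it is the effective total correlation of Dmitriev et al. (2026), truncated at $T$. A block removes at most $b-1$ terms for each $i$, so every oracle satisfies
$$\mathcal D_r\le\mathcal D_{\rm part}\qquad\text{for all }r\ge b-1. \tag{1}$$

## 3 Sampling without Partition Prediction

### 3.1 Algorithm

We measure time by the log-odds of being visible, as in Wainwright (2026). Put $p(u)=1/(1+e^{-u})$. The sampler takes two integers: a budget $r\ge1$, and a parameter $R\ge2$ that trades depth against the number of queries. For a small absolute constant $c>0$, set
$$\Delta=\frac1{200r},\quad \eta=\frac{c\Delta}{\ell^2},\quad m=(R+1)^2,\quad h=\frac\eta m,\quad K=\Big\lceil\frac{\ell}{\log R}\Big\rceil,\quad n=\frac{(d+1)^{4K}}{\delta^{2}}.$$
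Define $u_0<0$ by $p(u_0)=e^{-T}$. Let $u_k=u_0+kh$, $\tau_k=-\log p(u_k)$, and $N=\lceil2|u_0|/h\rceil$.

**Extrapolation.** Consider sets $P\subseteq A$, numbers $0<\alpha\le\beta<1$, and subsets $B_1,\dots,B_n\subseteq P$. For $B\subseteq P$ and $J\subseteq A\setminus P$, let $\omega(B,J)$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^K$ in
$$Q_{B,J}(\zeta)=\Big(1-\tfrac{\beta-\alpha}{\beta}\zeta\Big)^{|B|}\Big(1+\tfrac{\beta-\alpha}{1-\beta}\zeta\Big)^{|P\setminus B|}(\alpha\zeta)^{|J|}(1-\alpha\zeta)^{|A\setminus P|-|J|}.$$
For a function $F$ on subsets of $A$, define
$$\operatorname{Ext}(F)=\frac1n\sum_{s=1}^n\ \sum_{J\subseteq A\setminus P,\ |J|\le K}\omega(B_s,J)\,F(B_s\cup J). \tag{2}$$
An *$\alpha$-thinning* of a set keeps each element independently with probability $\alpha$. The quantity (2) estimates the mean of $F$ on an $\alpha$-thinning of $A$, although each evaluation uses at most $K$ elements outside $P$.

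**Algorithm 1** Unmasking by Extrapolated Medians

1. Draw independent reveal times $\theta_1,\dots,\theta_d$ with distribution function $p$. Draw $x^i$ uniformly for each $i$ with $\theta_i\le u_m$.
2. **For** $k=m,\dots,N-1$:
   - Set $P=\{j:\theta_j\le u_k\}$, $W=\{j:u_k<\theta_j\le u_{k+1}\}$, and $\beta=p(u_{k-m})/p(u_k)$.
   - Draw independent $\beta$-thinnings $B_1,\dots,B_n$ of $P$.
   - **In one round**, query $\widehat s_{\tau_{k-m}}$ at every state obtained from some $x^{B_s}$ by assigning values to at most $K$ coordinates of $W$.
   - **For** $i\in W$ in increasing order of $\theta_i$, using the stored answers:
     - Set $A=\{j:\theta_j<\theta_i\}$ and $\alpha=p(u_{k-m})/p(\theta_i)$.
     - Put $F_{a,t}(B)=\mathbf 1\{\widehat\pi_{\tau_{k-m},i}(a\mid x^B)\le t\}$.
     - For each $a\in\mathcal V$, let $w_a$ be the least $t\in\{\delta,2\delta,\dots,1\}$ with $\operatorname{Ext}(F_{a,t})\ge\frac12$, or $1$ if there is none.
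     - Draw $x^i$ from $w/\|w\|_1$.
3. Draw the remaining tokens uniformly and **return** $x$.

Thus $w_a$ approximates the median prediction for symbol $a$ over light remaskings of the full current context.

### 3.2 Theoretical Guarantee of Algorithm 1

**Theorem 1 (Accuracy and complexity).** *For every target $q$, under Assumption 2.1, the output law of Algorithm 1 satisfies*
$$\mathrm{KL}(q\,\|\,p_{\rm alg})\lesssim\underbrace{\varepsilon}_{\text{truncation}}+\underbrace{\varepsilon_{\rm score}}_{\text{score estimation}}+\underbrace{\ell^2\,\mathcal D_r/r}_{\text{tail information}}. \tag{3}$$
*The query depth is $O(R^2\ell^3r)$, with $\Lambda^{O(K)}$ queries per round.*

The proof, in Appendix B, has three steps. First, extrapolation is accurate for *every* bounded function, so the score needs no regularity. Second, a short stretch of unmasking usually avoids a token's strongest partners, which makes its posterior stable under further reveals. Third, this forward stability implies stability under remasking.

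Some remaskings do remove a strong partner and change the prediction completely. They form a minority, and the median discards them. This is why the strongest partners do not appear in (3).

**Corollary 1 (Existence of an oracle suffices).** *Suppose $q$ admits a partition oracle of block size $b$, refining or not. Under Assumption 2.1, every budget $r\ge b+\ell^2\mathcal D_{\rm part}/\varepsilon$ gives $\mathrm{KL}(q\|p_{\rm alg})\lesssim\varepsilon_{\rm score}+\varepsilon$. For the least such $r$, one can choose $R$ to obtain either of the following.*

1. ***Quasi-polynomial width.*** *Depth $\widetilde O(b+\mathcal D_{\rm part}/\varepsilon)$, with $\Lambda^{O(\log\Lambda)}$ queries per round.*
2. ***Polynomial width.*** *For any fixed $\gamma\in(0,1)$, depth $O_\gamma\big(\Lambda^\gamma(b+\mathcal D_{\rm part}/\varepsilon)\big)$, with $\Lambda^{O(1/\gamma)}$ queries per round.*

**Remark 1 (Comparison with earlier bounds).** Given a refining oracle, Anonymous (2027, Theorem 1 and Corollary 1) uses $N'=\widetilde O(b+\mathcal D_{\rm part}/\varepsilon)$ intervals of up to $b$ rounds each. Corollary 1 removes the oracle, the refinement condition, and the factor $b$. Since $\mathcal D_r\le\mathcal D_0$, it also recovers the depth $\widetilde O(1+\mathcal D_0/\varepsilon)$ of Dmitriev et al. (2026).

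These gains concern query depth only. The oracle-based sampler makes just $N'+d$ score queries in total. Our computation between rounds is polynomial in the stated width but is sequential within a step.

**Remark 2 (Related techniques).** Truncating a Taylor series controlled on a complex disc is familiar from Barvinok (2016). Gopalan et al. (2016) recover Boolean functions of low worst-case sensitivity from a small Hamming ball by majority votes, and Lovett et al. (2018) relate moments of sensitivity to Fourier tails. These ideas motivated our argument. Here sensitivity is controlled only in the unmasking direction, and only up to a remainder that is small on average.

## 4 Existence and Limits of Merging Oracles

### 4.1 Parity Constraints on an Expander

Let $G$ belong to a family of cubic expanders. Give its vertices independent uniform bits $\sigma_v$. The $d$ tokens are the vertex bits and the edge parities $\sigma_v\oplus\sigma_{v'}$.

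**Proposition 1 (Merging can be essential).** *This target admits an oracle with $b=O(\log d)$ and $\mathcal D_{\rm part}\le d^{-10}$. Every refining oracle has $b>d/2$ or $\mathcal D_{\rm part}=\Omega(d)$.*

At constant accuracy, Algorithm 1 therefore has polylogarithmic depth, without knowing $G$ or the role of any token. The bounds of Anonymous (2027) and Dmitriev et al. (2026) are $\Omega(d)$ here. Appendix D gives the proof.

### 4.2 A Lower Bound in the Block Size

**Theorem 2 (Linear dependence on the block size is necessary).** *Let $d$ be sufficiently large and let $2\le L\le d^{1/10}$ be an integer. There are a family of targets on $\{0,1\}^d$, each with a score estimate, and one common partition oracle such that*
$$b\le L\operatorname{polylog}(d),\qquad \mathcal D_{\rm part}\le d^{-10},\qquad \sup_{\tau>0}\mathcal L_{\rm SE}(\tau)\le d^{-10}.$$
*Any sampler making at most $2^{\sqrt d/2}$ score queries in fewer than $L$ rounds has total variation error at least $1-2^{1-\sqrt d/2}$ on some member, even with free access to the oracle.*

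So the depth in Corollary 1(1) cannot be reduced to $\widetilde O(b^{1-\kappa}+\mathcal D_{\rm part}/\varepsilon)$ for any $\kappa>0$.

The proof, in Appendix E, exposes one secret per round, as in Anari et al. (2024). It uses the gating of approximate scores from Kou & Wang (2026). The additional ingredient is a gadget whose threshold has width $O(1/L)$, although only $\widetilde O(L)$ of its tokens are correlated with any given token.

## 5 Conclusion and Future Work

The existence of a good partition oracle already guarantees small query depth. The relevant quantity is the information outside each token's strongest partners, and these partners need not be known, stable over time, or arranged in blocks.

We do not know whether polynomial width and polylogarithmic overhead can be achieved together, or how close the number of queries can come to linear. Our lower bound uses merging oracles and slightly inexact scores. It does not address refining oracles, exact scores, or the term $\mathcal D_{\rm part}/\varepsilon$.

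## AI USE STATEMENT

An AI system produced this manuscript, including its proofs. They have not been independently verified.

## A TECHNICAL LEMMAS

For a function $F$ on the subsets of a finite set, its multilinear extension is
$$\overline F(y)=\sum_BF(B)\prod_{j\in B}y_j\prod_{j\notin B}(1-y_j).$$

**Lemma 1 (Second moment at complex arguments).** *Let $F$ take values in $[0,1]$. Let $Y_j$ be independent complex random variables with mean $p\in(0,1)$ and $\mathbb E|Y_j-p|^2\le p(1-p)$. Then $\mathbb E|\overline F(Y)|^2\le1$.*

*Proof.* Expand $\overline F(y)=\sum_Uf_U\prod_{j\in U}(y_j-p)$. By independence the terms are orthogonal at $y=Y$, so $\mathbb E|\overline F(Y)|^2\le\sum_Uf_U^2(p(1-p))^{|U|}$. The right side is the mean of $F^2$ under independent Bernoulli$(p)$ inputs. □

**Lemma 2 (Markov's polynomial inequality; see Borwein & Erdélyi, 1995).** *A real polynomial $g$ of degree at most $k$ satisfies $\max_{[0,1]}|g'|\le2k^2\max_{[0,1]}|g|$.*

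**Lemma 3 (Properties of the cost).**

1. *We have $\mathfrak d(s,t)\ge(\sqrt s-\sqrt t)^2$. As a function of $t$, the cost decreases until $s$, increases afterwards, and has derivative at most $1$.*
2. *For a probability vector $\pi$, a nonzero vector $w\ge0$, and $\lambda>0$,*
$$\lambda\,\mathrm{KL}\big(\pi\,\big\|\,w/\|w\|_1\big)\le\sum_a\mathfrak d(\lambda\pi_a,w_a).$$
3. *For $s,s'\in[0,1]$ and $t\in[\delta,1]$,*
$$\mathfrak d(s,t)\le2\mathfrak d(s',t)+2(2+\ell)^2(\sqrt s-\sqrt{s'})^2.$$

*Proof.* For (1), use $\log\sqrt{t/s}\le\sqrt{t/s}-1$ and $\partial_t\mathfrak d=1-s/t$. In (2), the two sides differ by $\mathfrak d(\lambda,\|w\|_1)\ge0$.

For (3), let $y\in(0,1]$ and $\xi=y/\sqrt t\le\delta^{-1/2}$. For $\xi\ne1$, part (1) gives
$$\Big|\frac{d}{dy}\sqrt{\mathfrak d(y^2,t)}\Big|=\frac{2y|\log\xi|}{\sqrt{\mathfrak d(y^2,t)}}\le\frac{2\xi\log\xi}{\xi-1}\le2+2\max\{0,\log\xi\}\le2+\ell .$$
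Integrate between $\sqrt{s'}$ and $\sqrt s$, then square. □

## B FULL PROOF OF THEOREM 1

Until Section B.5, fix a token $i$ and condition on $\theta_i=u\in(u_k,u_{k+1}]$, where $m\le k<N$. For $j\ne i$, put $\chi_j(t)=\mathbf 1\{\theta_j\le t\}$, and let $A_t=\{j\ne i:\theta_j\le t\}$. Write
$$v=u_{k-m},\qquad u^+=u+\Delta,\qquad P=A_{u_k},\qquad A=A_u .$$
Then $u_k-v=\eta$ and $u-v\le2\eta\le\Delta$. Let $B$ be a fresh $\alpha$-thinning of $A$, so that $(B,A)$ has the law of $(A_v,A_u)$. The clean sample $X$ is independent of all these sets.

Each $\chi_j$ is a Markov process. For $s<t$, the squared correlation of $\chi_j(s)$ and $\chi_j(t)$ is
$$\frac{p(s)(1-p(t))}{p(t)(1-p(s))}=e^{s-t}.$$
Conditional expectation given a binary variable is affine in that variable. Hence, for all $s$ and $t$,
$$\operatorname{Var}\mathbb E[\chi_j(s)\mid\chi_j(t)]=e^{-|s-t|}\,p(s)(1-p(s)). \tag{4}$$

### B.1 Accuracy of the Extrapolation

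**Lemma 4 (Extrapolation of bounded functions).** *For every fixed $F:2^{[d]\setminus\{i\}}\to[0,1]$,*
$$\mathbb E\big(\operatorname{Ext}(F)-\mathbb E[F(B)\mid A]\big)^2\le2\delta^2 .$$

*Proof.* Define
$$Y_j(\zeta)=(1-\zeta)\beta\chi_j(u_k)+\zeta\alpha\chi_j(u),\qquad \psi(\zeta)=\overline F(Y(\zeta))=\sum_lc_l\zeta^l .$$
Then $\psi(1)=\mathbb E[F(B)\mid A]$, and $\mathbb EY_j(\zeta)=p(v)$ for every complex $\zeta$.

*Step 1. Truncation.* We have $Y_j(0)=\mathbb E[\chi_j(v)\mid\chi_j(u_k),\chi_j(u)]$ and $Y_j(1)=\mathbb E[\chi_j(v)\mid\chi_j(u)]$. Thus $Y_j(0)-Y_j(1)$ is orthogonal to $Y_j(1)-p(v)$. Put $s=u-u_k\le h$. For $|\zeta|=R$, equation (4) gives
$$\frac{\mathbb E|Y_j(\zeta)-p(v)|^2}{p(v)(1-p(v))}=e^{-\eta}\big(e^{-s}+|1-\zeta|^2(1-e^{-s})\big)\le e^{-\eta}\big(1+(R+1)^2h\big)=e^{-\eta}(1+\eta)\le1 .$$
By Lemma 1, $\mathbb E|\psi(\zeta)|^2\le1$ on this circle. Averaging over the circle yields $\sum_lR^{2l}\mathbb Ec_l^2\le1$. By Cauchy–Schwarz,
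$$\mathbb E\Big(\sum_{l>K}|c_l|\Big)^2\le\sum_{l>K}R^{-2l}\le R^{-2K}\le\delta^2. \tag{5}$$

*Step 2. Sampling.* The definition of $\overline F$ gives
$$\psi(\zeta)=\sum_{B'\subseteq P}\beta^{|B'|}(1-\beta)^{|P\setminus B'|}\sum_{J\subseteq A\setminus P}Q_{B',J}(\zeta)F(B'\cup J).$$
The polynomial $Q_{B',J}$ is divisible by $\zeta^{|J|}$. Given $(P,A)$, each of the $n$ independent summands in (2) therefore has mean $\sum_{l\le K}c_l$.

Since $\log p$ is increasing and concave and $u-u_k\le u_k-v$, we have $\beta/\alpha\le1/\beta$. Hence $\beta-\alpha\le\beta(1-\beta)$. So $Q_{B',J}$ is a product of at most $d$ linear factors with coefficients in $[-1,1]$, and $|\omega(B',J)|\le\sum_{l\le K}\binom dl\le(d+1)^K$.

There are at most $(d+1)^K$ sets $J$ in (2). The conditional variance of $\operatorname{Ext}(F)$ is thus at most $(d+1)^{4K}/n=\delta^2$. Adding (5) proves the lemma. □

### B.2 Stability under Unmasking

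Put $Z_t=X^{A_t}$ and
$$g_i(t)=\mathbb E\sum_{j\in M(Z_t)\setminus(\mathcal N_i(Z_t)\cup\{i\})}I_{ij}(Z_t).$$
For $\tau=-\log p(t)$, we have $\Gamma_r(\tau)=\frac{p^2}{1-p}\sum_ig_i(t)$ and $|d\tau|=(1-p)\,dt$. Since $p'=p(1-p)$ and $1-p\le\min\{1,\tau\}$,
$$\sum_i\int_{u_0}^\infty p'(t)\,p(t)\,g_i(t)\,dt\le\mathcal D_r. \tag{6}$$

Write $f_a(U)=\sqrt{\pi_i(a\mid X^U)}$. For $s\in\{v,u\}$, let $e_{a,s}=e_{a,s}(X,A_s)$ be the least $e\ge0$ such that
$$\mathbb P\big(|f_a(A_{u^+})-f_a(A_s)|>e\ \big|\ X,A_s\big)\le\tfrac1{50}.$$

**Lemma 5 (Forward stability).** *For $s\in\{v,u\}$,*
$$\sum_a\mathbb E\,e_{a,s}^2\le100\int_s^{u^+}p(t)g_i(t)\,dt .$$

*Proof.* Call a reveal at time $t$ a *hit* if the revealed coordinate lies in $\mathcal N_i(Z_{t-})$. Let $\mathcal E$ be the event that no hit occurs in $(s,u^+]$. Given $X$ and the past, each masked $j\ne i$ is revealed at rate $p'/(1-p)=p\le1$. Therefore
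$$\mathbb P(\mathcal E^c\mid X,A_s)\le r(u^+-s)\le2r\Delta=\tfrac1{100}.$$
By minimality, $|f_a(A_{u^+})-f_a(A_s)|\ge e_{a,s}$ with conditional probability at least $1/50$. Intersecting with $\mathcal E$ and applying Lemma 3(1) gives
$$\sum_a\mathbb E\,e_{a,s}^2\le100\,\mathbb E\Big[\mathbf 1_{\mathcal E}\,\mathrm{KL}\big(\pi_i(\cdot\mid Z_{u^+})\,\|\,\pi_i(\cdot\mid Z_s)\big)\Big]. \tag{7}$$

Without conditioning on $X$, the process $Z_t$ is a Markov chain that jumps from $z$ to $z\odot_ja$ at rate $p(t)\pi_j(a\mid z)$. Let $\widetilde Z_t$ follow it from time $s$ until the first hit, and then stay at the state *just before* that hit. Together with a flag recording whether it has stopped, this is a finite Markov chain. For each $j$, with $H$ denoting entropy,
$$\sum_a\pi_j(a\mid z)\,\pi_i(\cdot\mid z\odot_ja)=\pi_i(\cdot\mid z),$$
$$\sum_a\pi_j(a\mid z)\,H\big(\pi_i(\cdot\mid z\odot_ja)\big)=H\big(\pi_i(\cdot\mid z)\big)-I_{ij}(z).$$
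The first identity makes $\pi_i(\cdot\mid\widetilde Z_t)$ a martingale. Its expected KL divergence from its initial value therefore equals its expected entropy loss. By the second identity and Dynkin's formula, that loss is
$$\int_s^{u^+}p(t)\,\mathbb E\Big[\mathbf 1\{\text{no hit in }(s,t]\}\sum_{j\in M(Z_t)\setminus(\mathcal N_i(Z_t)\cup\{i\})}I_{ij}(Z_t)\Big]dt\le\int_s^{u^+}p(t)g_i(t)\,dt .$$
On $\mathcal E$ we have $\widetilde Z_{u^+}=Z_{u^+}$, so this bounds the expectation in (7). □

The entropy calculation is a stopped version of the one in Anonymous (2027, Lemma 11).

### B.3 From Unmasking to Remasking

Let $C=A_{u^+}$. Let $C'$ be obtained by running the reveal process from $B$ at time $v$ to time $u^+$, with fresh randomness. The next lemma shows that a fixed test rarely notices the preliminary remasking.

**Lemma 6 (Remasking followed by unmasking).** *If $c$ is small enough, then for every fixed $F:2^{[d]\setminus\{i\}}\to[0,1]$, with probability at least $1-\delta^3$ over $A$,*
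$$\big|\mathbb E[F(C)\mid A]-\mathbb E[F(C')\mid A]\big|\le\tfrac1{50}.$$

*Proof.* Define
$$Y_j(\zeta)=p(u^+)+\zeta\big(\mathbb E[\chi_j(u^+)\mid\chi_j(u)]-p(u^+)\big),\qquad\psi(\zeta)=\overline F(Y(\zeta)).$$
Then $\psi(1)=\mathbb E[F(C)\mid A]$, and $0\le\psi\le1$ on $[0,1]$.

Put $s=u-v$. The correlation of $\chi_j(u)$ with $\mathbf 1\{j\in C\}$ is $e^{-\Delta/2}$. Correlations multiply along binary Markov chains, so its correlation with $\mathbf 1\{j\in C'\}$ is $e^{-s/2}e^{-(s+\Delta)/2}=e^{-s}e^{-\Delta/2}$. Both indicators have mean $p(u^+)$. Hence $\mathbb E[F(C')\mid A]=\psi(e^{-s})$.

By (4) and Lemma 1, $\mathbb E|\psi(\zeta)|^2\le1$ for $|\zeta|\le e^{\Delta/2}$. Write $\psi(1-\Delta\xi/4)=\sum_lc_l\xi^l$. The moment bound holds on the circle $|\xi|=2$. As in (5), it follows that $\mathbb E(\sum_{l>K'}|c_l|)^2\le4^{-K'}$ for every $K'$. For some $K'=O(\ell)$, this tail is at most $1/200$ with probability at least $1-\delta^3$.

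On that event, $\sum_{l\le K'}c_l\xi^l$ is bounded by $2$ on $[0,1]$. By Lemma 2 it is $4K'^2$-Lipschitz there. The point $\zeta=e^{-s}$ corresponds to $0\le\xi\le4s/\Delta\le8c/\ell^2$. For a small absolute constant $c$, we conclude that
$$|\psi(e^{-s})-\psi(1)|\le\frac1{200}+\frac{32cK'^2}{\ell^2}\le\frac1{50}.\qquad\square$$

### B.4 Control of the Error at One Token

Define $\kappa_{j,i}=\mathbb E\,\mathrm{KL}\big(\pi_i(\cdot\mid Z_{u_j})\,\|\,\widehat\pi_{\tau_j,i}(\cdot\mid Z_{u_j})\big)$.

**Proposition 2 (One-token bound).** *Let $w$ be the weights that Algorithm 1 computes for token $i$ when the earlier tokens are those of $X$. Then*
$$\mathbb E\,\mathrm{KL}\big(\pi_i(\cdot\mid X^A)\,\big\|\,w/\|w\|_1\big)\lesssim\kappa_{k-m,i}+\ell^2\int_v^{u^+}p(t)g_i(t)\,dt+S\ell^2\delta .$$

*Proof.* Fix $X=x$ and a symbol $a$. Abbreviate $\pi(U)=\pi_i(a\mid x^U)$ and $\widehat\pi(U)=\widehat\pi_{\tau_{k-m},i}(a\mid x^U)$. Let $\widetilde\pi(U)$ be $\widehat\pi(U)$ rounded up to $\{\delta,2\delta,\dots,1\}$. Call $(A,P,B_1,\dots,B_n)$ *good* if both of the following hold.

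- For every threshold $t$, we have $|\operatorname{Ext}(F_{a,t})-\mathbb P(\widetilde\pi(B)\le t\mid A)|\le1/4$.
- The inequality of Lemma 6 holds for $F=\mathbf 1\{f_a\in I\}$, for every closed interval $I$ with endpoints in $\{0,\delta,\dots,1\}$.

All these functions are fixed once $x$ is fixed. By Lemmas 4 and 6, the failure probability is at most $32\delta+(1+1/\delta)^2\delta^3\le36\delta$. Since $w_a\in[\delta,1]$, we always have $\mathfrak d(\pi(A),w_a)\le1+\ell$. Failures thus contribute $O(\ell\delta)$ to its expectation.

Fix a good outcome. This fixes $w_a$, and the probabilities below are over $B$, $C$ and $C'$.

*Step 1. Most remaskings preserve the posterior.* Let $I$ be the smallest grid interval containing all points of $[0,1]$ within $e_{a,u}(x,A)$ of $f_a(A)$. Then $f_a(C)\in I$ with probability at least $49/50$. Hence $f_a(C')\in I$ with probability at least $48/50$. Also $|f_a(C')-f_a(B)|\le e_{a,v}(x,B)$ with probability at least $49/50$. So, with probability at least $47/50$,
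$$|f_a(B)-f_a(A)|\le e_{a,u}(x,A)+e_{a,v}(x,B)+\delta. \tag{8}$$

*Step 2. The median is no worse than many remaskings.* By the definition of $w_a$ and the first condition, each of the events $\widetilde\pi(B)\le w_a$ and $\widetilde\pi(B)\ge w_a$ has probability at least $1/4$. On one of them, $w_a$ lies between $\pi(A)$ and $\widetilde\pi(B)$. By Lemma 3(1), with probability at least $1/4$,
$$\mathfrak d(\pi(A),w_a)\le\mathfrak d(\pi(A),\widetilde\pi(B)). \tag{9}$$

*Step 3. Combination.* Both (8) and (9) hold with probability at least $0.19$. On their intersection, parts (3) and (1) of Lemma 3 give
$$\mathfrak d(\pi(A),w_a)\lesssim\mathfrak d(\pi(B),\widehat\pi(B))+\ell^2\big(e_{a,u}(x,A)^2+e_{a,v}(x,B)^2+\delta\big).$$
The left side is fixed and the right side is nonnegative. The bound therefore remains true, with a larger constant, when the right side is replaced by its mean over $B$.

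Now average over $x$ and all outcomes, recalling that $B$ has the law of $A_v$. Sum over $a$, and apply Lemma 3(2) on the left and Lemma 5 on the right. □

### B.5 Proof of Theorem 1

**Complexity.** Since $|u_0|\le T=O(\ell)$, the depth is at most $N=O(\ell/h)=O(R^2\ell^3r)$. Each round makes at most $n(dS+1)^K=\Lambda^{O(K)}$ queries.

**Correctness.** The reveal times and thinnings do not depend on token values. Given them, the algorithm is autoregressive in a fixed order. By convexity and the chain rule, $\mathrm{KL}(q\|p_{\rm alg})$ is at most the sum of the expected one-token divergences, with earlier tokens drawn from $q$.

Tokens drawn uniformly contribute at most
$$d\big(p(u_m)+1-p(u_N)\big)\log S\le(e^\eta+1)\,de^{-T}\log S\le\varepsilon .$$
For the other tokens, integrate Proposition 2 against the density $p'(u)$ and sum over $i$. We bound its three terms in turn, using that $\log p$ and $\log p'$ are $1$-Lipschitz.

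For the first term, Lemma 3(2) gives $\mathcal L_{\rm SE}(\tau_j)\ge p(u_j)\sum_i\kappa_{j,i}$. With $j=k-m$,
$$p(u_{k+1})-p(u_k)\le e^\eta\big(p(u_{j+1})-p(u_j)\big)\le e^{\eta+h}p(u_j)(\tau_j-\tau_{j+1}).$$
Its total is thus $O(\varepsilon_{\rm score})$.

In the second term, every $t\in[v,u^+]$ satisfies $t\ge u_0$ and $|t-u|\le\Delta$. By Tonelli's theorem and (6), its total is at most $2\Delta e^\Delta\ell^2\mathcal D_r\lesssim\ell^2\mathcal D_r/r$.

The third term totals at most $dS\ell^2\delta\le\varepsilon\ell^2/\Lambda\lesssim\varepsilon$. This proves (3). □

## C Proof of Corollary 1

By (1), the last term of (3) is at most $\varepsilon$. For the first claim take $R=2$, so that $K=O(\log\Lambda)$. For the second take $R=\lceil\Lambda^{\gamma/3}\rceil$, so that $K=O(1/\gamma)$ and $R^2\ell^5=O_\gamma(\Lambda^\gamma)$. □

## D Proof of Proposition 1

Both constructions in Section 4 are *graph codes*. In such a code, some vertices of a multigraph carry fixed bits and the others carry independent uniform bits. The $d$ tokens are the edge parities.

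Identify all fixed vertices into one *root*. A *cluster* is a connected component of the visible edges. A *bundle* is the set of all edges between two distinct clusters.

**Lemma 7 (The bundle oracle).** *Suppose that, at every noise level, all bundles have size at most $b$ except with probability $\rho$. Take the bundles of size at most $b$ as blocks, and all other masked edges as singletons. This oracle has $\mathcal D_{\rm part}\le d^2\sqrt\rho$.*

*Proof.* Given the visible tokens, the vertex bits are determined up to an independent uniform flip of each non-root cluster. Each masked token is an affine form in these flips. Two such forms over $\mathbb F_2$ are dependent only if they have the same nonzero linear part, that is, only if the edges share a bundle.

Write $p=e^{-\tau}$. A given pair is masked with probability $(1-p)^2$, so
$$\Gamma_{\rm part}(\tau)\le d^2p^2\min\Big\{1,\frac{\rho}{(1-p)^2}\Big\}\le\frac{d^2p^2\sqrt\rho}{1-p}.$$
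Now use $\min\{1,\tau\}\le2(1-p)$ and $\int_0^\infty2e^{-2\tau}d\tau=1$. □

**A merging oracle.** The target of Section 4.1 is the graph code obtained by joining a root with bit $0$ to every vertex of $G$. Explore from a vertex, trying each edge to a vertex not yet reached. Inspect the edge first, and inspect the new vertex token only if the edge is visible. The trial succeeds if the edge is visible and that token is masked.

Each trial succeeds with conditional probability at most $p(1-p)\le1/4$. A non-root cluster with more than $k$ vertices requires $k$ successes in the first $2k+1$ trials, which has probability $e^{-\Omega(k)}$. A cluster with at most $k$ vertices meets at most $4k$ edges. After a union bound over starting vertices, Lemma 7 applies with $b=O(\log d)$ and $\rho=d^{-24}$.

**Refining oracles.** Every partition returned by a refining oracle refines the one returned at time $T$ on the fully masked state. The vertex–edge incidence graph of $G$ is a subdivision of $G$, and hence also an expander. If $b\le d/2$, that initial partition therefore separates $\Omega(d)$ incident pairs $(v,e)$.

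Let $e=vv'$ be such an edge. With probability $p(1-p)^4$, the token at $v'$ is visible while $v$ and its three edges are masked. The tokens at $v$ and $e$ then have mutual information $\log2$. Integrating over $\tau\in[1/2,1]$ gives $\mathcal D_{\rm part}=\Omega(d)$. □

## E Proof of Theorem 2

Put $\rho=d^{-30}$ and $a_k=\frac13+\frac k{3L}$ for $0\le k\le L$.

### E.1 Sharp Thresholds with Small Bundles

**Lemma 8 (Threshold networks).** *For each $k\in[L]$ there is a two-terminal network $H_k$ with at most $L^{3.4}\operatorname{polylog}(d)$ edges and the following properties, when edges are visible independently with probability $p$.*

1. *The terminals are connected with probability at most $\rho$ if $p\le a_{k-1}$, and at least $1-\rho$ if $p\ge a_k$.*
2. *For every $p$, after identifying the terminals, all bundles have size at most $L\operatorname{polylog}(d)$ except with probability $\rho$.*

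*Proof.* We use the iterated networks of Moore & Shannon (1956). We also use their inequality: the connection probability $\varphi(p)$ of any network satisfies $p(1-p)\varphi'\ge\varphi(1-\varphi)$.

*Step 1. Placing the threshold.* Let $\bar a=(a_{k-1}+a_k)/2$. Adding one edge in series or in parallel transforms the connection probability at $p=\bar a$ by $y\mapsto\bar ay$ or by $y\mapsto\bar a+(1-\bar a)y$. Both maps contract by a factor of at most $2/3$, and their images cover $[0,1]$. Hence some network with $n_0=O(\log d)$ edges has $|\varphi_0(\bar a)-\frac12|\le1/d$.

By the Moore–Shannon inequality, the log-odds of $\varphi_0$ has derivative at least $4$. Thus $\varphi_0(a_k)\ge\frac12+\Omega(1/L)$ and $\varphi_0(a_{k-1})\le\frac12-\Omega(1/L)$.

*Step 2. Sharpening it.* Call this network level $0$. The *bridge* is $K_4$ with the edge between its two terminals removed. Level $j+1$ replaces each of the five bridge edges by a copy of level $j$, called a child. The bridge has connection probability $\phi(y)=2y^2+2y^3-5y^4+2y^5$. With $\lambda=13/8$,
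$$\phi(\tfrac12+x)=\tfrac12+\lambda x-3x^3+2x^5,\qquad 0\le\phi'\le\lambda\ \text{ on }[0,1].$$

While $|x|\le1/4$, one level multiplies $|x|$ by at least $\lambda(1-2x^2)\ge1.4$. The successive values of $x^2$ grow geometrically, so the product of the factors $1-2x^2$ is bounded below. Hence $|x|$ exceeds $1/4$ within $\log_\lambda L+O(1)$ levels.

Next, $\phi(y)\le3y^2$ for $y\le1/4$, and $\phi(1-y)=1-\phi(y)$. Another $O(\log\log d)$ levels therefore give property 1. Let $\nu$ be the total number of levels. Then $\lambda^\nu\le L\operatorname{polylog}(d)$. Since $\log_\lambda5<3.4$, the size $5^\nu n_0$ is as claimed.

*Step 3. Counting pivotal edges.* Call a masked edge *pivotal* for a subnetwork if the terminals are disconnected within that subnetwork and revealing the edge would connect them. Let $V_j$ be the number of pivotal edges at level $j$. Then
$$V_{j+1}=\sum_{e=1}^5\iota_eV_j^{(e)},$$
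where $\iota_e$ indicates that the connectivity of child $e$ decides that of the bridge. The indicator $\iota_e$ depends only on the other children, and $\sum_e\mathbb E\iota_e$ is a value of $\phi'$.

Put $\mu_j=\mathbb E\exp(sV_j)-1$. Expand $\prod_e\big(1+\iota_e(\exp(sV_j^{(e)})-1)\big)$, and drop the indicators from all terms of order at least two. Whenever $\mu_j\le1$, this gives
$$\mu_{j+1}\le\lambda\mu_j+26\mu_j^2=\lambda\mu_j(1+16\mu_j).$$
Take $s=c'/(n_0\lambda^\nu)$ for a small constant $c'$, so that $\mu_0\le2c'\lambda^{-\nu}$. By induction, $\mu_j\le2\lambda^j\mu_0\le1$ for all $j\le\nu$, because the factors $1+16\mu_j$ have product $e^{O(c')}\le2$.

Thus $\mathbb P(V_j\ge t)\le2e^{-st}$. There are at most $d$ subnetworks. Except with probability $\rho$, each has $O(s^{-1}\log d)\le L\operatorname{polylog}(d)$ pivotal edges.

*Step 4. Bounding bundles.* Take two distinct clusters. At least one avoids the root. Choose a subnetwork $H'$ of lowest level whose non-terminal vertices contain one of the two clusters. Their bundle lies in $H'$. If $H'$ has level $0$, the bundle has at most $n_0$ edges.

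Otherwise, consider a bundle edge and the child of $H'$ containing it. Neither cluster is contained in the non-terminal vertices of that child. So each endpoint is joined to a terminal of the child by a visible path within the child. These two terminals lie in different clusters, which makes the edge pivotal for the child. Applying Step 3 to the five children proves property 2. □

### E.2 Targets, Scores, and Round Complexity

**Targets.** Stage $k\in[L]$ consists of $n_1=\lceil\sqrt d\rceil$ disjoint copies of $H_k$ and has a secret $\mathbf c_k\in\{0,1\}^{n_1}$. In copy $j$, fix the terminal bits to $0$ and $\mathbf c_{k,j}$. The stages use at most $L^{4.4}\sqrt d\operatorname{polylog}(d)\le d$ edges. Pad to $d$ tokens with pendant edges at a fixed vertex, and let $q$ be the resulting graph code.

The bundle oracle does not depend on the secrets. By Lemmas 7 and 8, it has $b\le L\operatorname{polylog}(d)$ and $\mathcal D_{\rm part}\le d^2\sqrt{d\rho}\le d^{-10}$.

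**Scores.** A state *solves* stage $k$ if, in every copy $j$, there is a visible path between the terminals and every such path has parity $\mathbf c_{k,j}$. Any state solves stage $k$ for at most one value of $\mathbf c_k$.

For a token in stage $k$, define the prediction $\widehat\pi_i$ from the visible tokens of its own copy.

- If all earlier stages are solved, use the true posterior.
- Otherwise the stage is *locked*. Use the posterior of the model in which the secret bit is uniformly random.

Predict a uniform bit if the conditioning event has probability zero, and on padding tokens. Set $\widehat s_\tau=\widehat\pi/(e^\tau-1)$.

On a masked sample from $q$, a stage is solved exactly when all its copies are connected. The prediction at $i$ is then wrong only if some earlier copy is disconnected and $i$ is pivotal for its own copy. In that case its KL error is $\log2$. With $p=e^{-\tau}$,
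$$\mathcal L_{\rm SE}(\tau)\le\sum_ip\;\mathbb P(i\text{ is pivotal}\mid i\text{ is masked})\;\mathbb P(\text{an earlier copy is disconnected}).$$
Let $i$ be in stage $k$. If $p\ge a_{k-1}$, the last factor is at most $d\rho$. If $p\le a_{k-1}$, the product of the first two factors is at most the connection probability of $H_k$, hence at most $\rho$. So $\mathcal L_{\rm SE}(\tau)\le d^2\rho\le d^{-10}$.

**Rounds.** Draw the secrets independently and uniformly. Consider a modified run of the sampler in which, during round $t$, all stages after $t$ are treated as locked. The answers in round $t$ depend on the secrets only through $\mathbf c_1,\dots,\mathbf c_t$. Hence the queries of round $t$ are independent of $\mathbf c_t$, and each solves stage $t$ with probability at most $2^{-n_1}$.

Unless some query does so, the modified and true runs coincide. After fewer than $L$ rounds, the modified output is independent of $\mathbf c_L$, so it solves stage $L$ with probability at most $2^{-n_1}$. The true output therefore solves stage $L$ with probability at most
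$$(2^{\sqrt d/2}+1)\,2^{-n_1}\le2^{1-\sqrt d/2}.$$
This bound holds for some fixed choice of the secrets. Every sample from the corresponding $q$ solves stage $L$, which gives the stated total variation error. □
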